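# Spectral limits of thin annular proximity graphs: a cycle-rank law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An annular proximity graph joins two data points when their distance lies between $\varepsilon_-$ and $\varepsilon_+$. We ask how thin the annulus can be before the graph Laplacian loses track of the manifold underlying the data. In dimension at least two, we show that it can be thinned until the mean degree is bounded, provided that the mean degree exceeds one everywhere. The Laplacian of the largest component then converges spectrally, but not to the usual weighted Laplacian. We find the limit in closed form: its conductivity is the local density of *independent cycles* of the graph, in place of the local density of edges. For outer radii above the usual connectivity scale, all eigenvalues converge if and only if $\varepsilon_+\log n\to0$.

**Keywords:** annular proximity graph, graph Laplacian, spectral convergence, homogenization, cycle rank.

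## 1. Introduction

This paper concerns the spectra of *annular proximity graphs*. Given data $X=\{x_1,\dots,x_n\}$, such a graph has an edge $x\sim y$ whenever
$$\varepsilon_-\le |x-y|\le\varepsilon_+ .$$
García Trillos, He and Li (2021) used these graphs for multi-manifold clustering, where discarding short edges helps to separate intersecting manifolds. For data with density $\rho$ on an $m$-dimensional manifold $\mathcal M$, they proved that the rescaled graph Laplacian approximates
$$f\mapsto-\frac1\rho\operatorname{div}(\rho^2\nabla f),\tag{1.1}$$
just as it does for an ordinary $\varepsilon$-graph. In their analysis $\varepsilon_-/\varepsilon_+$ stays away from one and the degrees diverge.

With two radii, the length of the edges and their number can be chosen separately. This suggests letting $\varepsilon_-/\varepsilon_+\to1$ until only $O(n)$ edges remain. *Does the spectrum of such a graph still describe the manifold, and through which operator?*

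Suppose that the mean degree near $x$ tends to $\kappa\rho(x)>1$. For $t>1$, let $\zeta(t)\in(0,1)$ solve $1-\zeta=e^{-t\zeta}$, and set
$$\beta(t):=\frac t2\,\zeta(t)\big(2-\zeta(t)\big)-\zeta(t).\tag{1.2}$$
The two terms in (1.2) are the limiting numbers of edges and of vertices, divided by $n$, in the giant component of the Erdős–Rényi graph $G(n,t/n)$. Thus $\beta$ is its cycle rank per data point.

Our first results (**Theorems 2.1 and 2.2**) show that the Laplacian of the largest component, divided by $\varepsilon_+^2$, converges spectrally to
$$\Delta_\kappa f:=-\frac{1}{m\,\rho\,\zeta(\kappa\rho)}\operatorname{div}\big(\rho\,\beta(\kappa\rho)\nabla f\big),\tag{1.3}$$
provided that $\varepsilon_+\log n\to0$. **Theorem 2.3** shows that this condition is necessary.

The idea behind (1.3) is as follows. Thin annuli barely overlap, so the graph is locally a tree, and the increments of a smooth function along its edges resemble independent centered noise. A small perturbation of the function can cancel the part of this noise that is a graph gradient. What remains is the projection onto the cycle space, whose energy is proportional to the dimension of that space.

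### 1.1 Related work

#### 1.1.1 Spectral convergence of graph Laplacians

Quantitative convergence results on manifolds include Burago, Ivanov and Kurylev (2014), García Trillos et al. (2020), and Calder and García Trillos (2022). For unions of manifolds, Bungert and Slepčev (2025) treat ordinary proximity graphs, and Chen and Li (2026) improve the rates for annular graphs with angle constraints. Convergence in these works requires diverging degrees.

The closest result for bounded mean degree is that of Armstrong and Venkatraman (2023). They obtain optimal rates for ordinary proximity graphs on homogeneous Poisson clouds in Euclidean domains, at every supercritical intensity. Their homogenized coefficient is not explicit. We obtain no rate, but we determine the coefficient exactly, on a curved manifold and for a variable density. We know of no earlier closed form for the limit of a proximity graph Laplacian with bounded mean degree in dimension $m\ge2$.

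#### 1.1.2 Locally tree-like networks

Balister, Bollobás and Walters (2004) and Franceschetti et al. (2005) proved that the critical mean degree for planar annulus percolation tends to one as the annulus becomes thin. For randomly subsampled edges, see Penrose (1993) and Bollobás, Janson and Riordan (2007). These works study connectivity rather than spectra.

Formula (1.3) has antecedents in physics. In Flory's (1976) theory of phantom polymer networks, the elastic modulus is proportional to the cycle rank. Straley (1977) found the conductivity exponent $3$ for a resistor tree in an applied field. Our theorem is a rigorous cycle-rank law for a spatial random graph. The trace identity behind it is the one that gives expected degree two in the wired spanning forest (Aldous and Lyons, 2007). The obstruction in Theorem 2.3 is the one responsible for the $\log^2n$ mixing time of the Erdős–Rényi giant (Fountoulakis and Reed, 2008; Benjamini, Kozma and Wormald, 2014).

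### 1.2 Contributions and outline

- We prove spectral convergence for annular graphs with $O(n)$ edges, whenever the limiting mean degree exceeds one everywhere.
- We identify the limit operator, including its nonlinear dependence on the density.
- We find the sharp upper restriction on the outer radius.
- We extend the tensorized limit for unions of manifolds to this regime.

Section 2 states the results. Section 3 identifies the local limit of the graph and computes its conductivity. Section 4 establishes expansion properties of the largest component. Appendix A combines these to prove the theorems.

## 2. Set up and main results

Let $\mathcal M\subset\mathbb R^d$ be a smooth, compact, connected manifold without boundary, of dimension $m\ge2$. Let $X$ consist of $n$ independent samples from $d\mu=\rho\,d\mathrm{vol}$, where $\rho\in C^2(\mathcal M)$ is positive. Write $\varepsilon:=\varepsilon_+$, and let $v_m$ be the volume of the unit ball in $\mathbb R^m$. The following is assumed throughout.

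**Assumption 1.** As $n\to\infty$:

1. $\varepsilon\to0$, and $N:=n\varepsilon^m$ satisfies $N/\log n\to\infty$;
2. $nv_m(\varepsilon_+^m-\varepsilon_-^m)\to\kappa<\infty$, where $\kappa\min\rho>1$.

The first condition is the usual one for $\varepsilon$-graphs. The second makes the relative width $h:=1-\varepsilon_-/\varepsilon_+$ of order $1/N$.

Constants $c,C$ never depend on $n$. Estimates are for large $n$ and are uniform over locations in $\mathcal M$. Balls $B(x,r)$ are Euclidean balls intersected with $\mathcal M$.

### 2.1 The discrete and continuum operators

Let $\mathcal C$ be the largest component of the annular graph. For $u,v:\mathcal C\to\mathbb R$, put $\mathsf du(x,y):=u(y)-u(x)$ and
$$\mathcal L_nu(x):=\frac1{\varepsilon^2}\sum_{y\sim x}\big(u(x)-u(y)\big),\qquad \langle u,v\rangle_n:=\frac1n\sum_{x\in\mathcal C}u(x)v(x).$$
The associated energy is
$$b_n(u):=\langle\mathcal L_nu,u\rangle_n=\frac1{n\varepsilon^2}\sum_{e}\mathsf du(e)^2,$$
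where each edge of $\mathcal C$ is counted once. We denote the eigenvalues by $\lambda_{n,1}\le\lambda_{n,2}\le\cdots$.

Differentiating (1.2) gives $\beta(t)=\frac12\int_1^t\zeta(s)^2ds>0$. Hence $\Delta_\kappa$ is uniformly elliptic. It is self-adjoint in $L^2(\nu)$ with Dirichlet energy $D$, where
$$d\nu:=\zeta(\kappa\rho)\,d\mu,\qquad D(f):=\frac1m\int_{\mathcal M}|\nabla f|^2\,\beta(\kappa\rho)\,d\mu .$$
Its eigenvalues are $0=\lambda_1<\lambda_2\le\cdots\to\infty$, and its eigenfunctions are $C^1$. We write $D(u,f)$ for the bilinear form.

### 2.2 Convergence results

**Theorem 2.1 (Eigenvalues).** *If $\varepsilon\log n\to0$, then $\lambda_{n,k}\to\lambda_k$ in probability for every $k$.*

**Theorem 2.2 (Eigenvectors).** *If $\varepsilon\log n\to0$, then for every $k$,*
$$\sup_u\,\inf_f\|u-f\|_n\to0\quad\text{in probability}.$$
*Here $u$ ranges over unit eigenvectors of $\mathcal L_n$ with eigenvalue $\lambda_{n,k}$, and $f$ over $L^2(\nu)$-unit eigenfunctions of $\Delta_\kappa$ with eigenvalue $\lambda_k$.*

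**Theorem 2.3 (Sharpness).** *With probability tending to one,*
$$\lambda_{n,k}\le C(\varepsilon\log n)^{-2}\qquad\text{for all }k\le\sqrt n .$$
*Consequently, if $\varepsilon\log n\not\to0$, the conclusion of Theorem 2.1 fails for all sufficiently large $k$.*

**Remark 2.4.**

1. Averaging the energy of a smooth function over the sample gives $t/2$ in place of $\beta(t)$, and so predicts the wrong limit. The ratio $2\beta(t)/t$ is about $0.16$, $0.60$ and $0.80$ at mean degrees $2$, $5$ and $10$. As $\kappa\to\infty$, the coefficients of $(2m/\kappa)\Delta_\kappa$ tend to those of (1.1).
2. The function $\beta(t)/t$ is strictly increasing. Hence $\Delta_\kappa$ is a multiple of (1.1) only when $\rho$ is constant. Since $\beta(1+s)\sim\frac23s^3$, regions with mean degree near one barely conduct. This matches Straley's exponent.
3. The cycle rank per edge, $2\beta/(t\zeta(2-\zeta))$, equals the speed of simple random walk on a Poisson$(t)$ Galton–Watson tree conditioned to survive, as computed by Lyons, Pemantle and Peres (1995).
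4. The threshold one cannot be lowered. By Lemma 3.2, a component of diverging size contains only $o(n)$ points of the region $\{\kappa\rho\le1\}$.

### 2.3 Several manifolds

Let $d\mu=\sum_l w_l\rho_l\,d\mathrm{vol}_{\mathcal M_l}$ be a finite mixture of models as above. Assume that all $\mathcal M_l$ have dimension $m$, that their intersections have zero volume, and that $\kappa w_l\rho_l>1$ on each $\mathcal M_l$.

Consider an unweighted graph on $X$ satisfying the two conditions of García Trillos, He and Li (2021):

- *Full inner connectivity:* with probability tending to one, it agrees with the annular graph on each $X\cap\mathcal M_l$.
- *Sparse outer connectivity:* the number $N_0$ of edges between different manifolds is $o\big(n^2(\varepsilon_+^{m+2}-\varepsilon_-^{m+2})\big)$. Here this means $N_0=o(n\varepsilon^2)$.

Let $\mathcal C_l$ be the largest component of the graph induced on $X\cap\mathcal M_l$.

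**Corollary 2.5.** *If $\varepsilon\log n\to0$, Theorems 2.1 and 2.2 hold for the graph induced on $\bigcup_l\mathcal C_l$. The limit is the direct sum of the operators (1.3) on the $\mathcal M_l$, with $\rho$ replaced by $w_l\rho_l$.*

The set $\bigcup_l\mathcal C_l$ is defined using the labels. We do not analyze the additional small components that edges between manifolds may attach to it.

## 3. The local structure of thin annular graphs

For Poisson samples we use the Mecke formula and the Poincaré inequality
$$\operatorname{Var}Z\le n\int\mathbb E\big(Z(X\cup\{y\})-Z(X)\big)^2d\mu(y);$$
see Last and Penrose (2018). For samples of fixed size, the Efron–Stein inequality plays the same role.

### 3.1 Overlaps of annuli

Let $A(x):=\{y\in\mathcal M:\varepsilon_-\le|x-y|\le\varepsilon_+\}$ and $A(S):=\bigcup_{x\in S}A(x)$. Define the Markov kernel $Q(x,\cdot):=\mu(\cdot\mid A(x))$.

**Lemma 3.1.**

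1. *Parametrize $y\in A(x)$ by $t=|y-x|$ and the initial unit direction $\xi$ of the geodesic from $x$ to $y$. Then*
$$\exp_x^{-1}y=t\xi+O(\varepsilon^3),\qquad d\mathrm{vol}(y)=\big(1+O(\varepsilon^2)\big)t^{m-1}dt\,d\xi .$$
*In particular, $n\mu(A(x))\to\kappa\rho(x)$. Under $Q(x,\cdot)$, the vector $(y-x)/\varepsilon$ is asymptotically uniform on the unit sphere of $T_x\mathcal M$.*
2. *Fix $\tau\in(0,1)$. If $\tau\le|x-x'|/\varepsilon\le2-\tau$, then*
$$C_\tau^{-1}\le nN\,\mu\big(A(x)\cap A(x')\big)\le C_\tau .$$
3. *For each $\theta>0$ there is $a>0$ such that $\mu(U\cap B(x,2\varepsilon))\le a\varepsilon^m$ implies $Q^2(x,U)\le\theta$.*

**Proof.** (1) The function $r\mapsto|\exp_x(r\xi)-x|$ equals $r+O(r^3)$ and has derivative $1+O(r^2)$. The Jacobian of $\exp_x$ is $1+O(r^2)$. Change variables.

(2) Translate by $-x$ and dilate by $1/\varepsilon$. In the ball of radius $4$, the manifold becomes a graph over $T_x\mathcal M$ that tends to zero in $C^2$.

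In the flat case, consider $y\mapsto(|y|,|y-w|)$ with $\tau\le|w|\le2-\tau$. This map is proper and has $(1,1)$ as a regular value. The fiber is an $(m-2)$-sphere of radius $\sqrt{1-|w|^2/4}$, or two points if $m=2$. For small $C^2$ perturbations and values near $(1,1)$, the Jacobian and the measure of the fibers therefore stay bounded above and below. By the coarea formula, the preimage of $[1-h,1]^2$ has volume comparable to $h^2$. Finally, $h^2\varepsilon^m\asymp1/(nN)$.

(3) The $\mu$-density of $Q^2(x,\cdot)$ at $x'$ is at most $Cn^2\mu(A(x)\cap A(x'))$. In the range of (2), this is at most $C_\tau\varepsilon^{-m}$. By (1), the mass outside that range tends to $\mathbb P(|\xi_1+\xi_2|\notin[\tau,2-\tau])$, where $\xi_1,\xi_2$ are independent uniform unit vectors. Since $m\ge2$, this probability vanishes as $\tau\to0$. Choose $\tau$ and then $a$. ∎

### 3.2 The limiting tree

We consider graphs rooted at a vertex or an oriented edge. Each carries one *location* in $\mathcal M$ and antisymmetric *marks* $\xi(e)\in\mathbb R^d$ with $|\xi(e)|\le1$. In the annular graph, the location is the root, or the tail of the root edge, and $\xi(x,y)=(y-x)/\varepsilon$.

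A *local function* is a bounded function of the location and of the marked ball of some fixed graph radius about the root, uniformly continuous in the location and marks.

Let $\mathbb P_x$ be the law of a Poisson$(\kappa\rho(x))$ Galton–Watson tree $\mathsf T$ with root $o$ and location $x$. Its marks are independent and uniform on the unit sphere of $T_x\mathcal M$. Let $\vec{\mathbb P}_x$ be the law of two independent copies joined by a root edge $(o,o')$ with an independent uniform mark. Set
$$\pi:=\int\mathbb P_x\,d\mu(x),\qquad\vec\pi:=\frac12\int\kappa\rho(x)\,\vec{\mathbb P}_x\,d\mu(x).$$
The law $\vec{\mathbb P}_x$ is invariant under reversal of the root edge. Size-biasing the Poisson degree gives
$$\mathbb E_x\sum_{v\sim o}\Psi(o,v)=\kappa\rho(x)\,\vec{\mathbb E}_x\Psi(o,o').\tag{3.1}$$

**Lemma 3.2.** *Let $X$ be an i.i.d. sample of size $n+O(1)$, or a Poisson process of intensity $n\mu$. The following hold for any $\kappa>0$.*

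1. *If $x_n\to x$, the graph on $X\cup\{x_n\}$ rooted at $x_n$ converges in law to $\mathbb P_x$, tested against local functions. If also $y_n\in A(x_n)$ and $(y_n-x_n)/\varepsilon\to\xi$, the graph on $X\cup\{x_n,y_n\}$ rooted at $(x_n,y_n)$ converges to $\vec{\mathbb P}_x$ conditioned on the root mark $\xi$.*
2. *Consider a sum, over vertices or oriented edges, of uniformly bounded terms determined by neighborhoods of a fixed graph radius. Its variance is $O(n)$. The variance is $O(N)$ if the roots are restricted to a fixed ball of radius $O(\varepsilon)$.*
3. *For local functions $\Phi,\Psi$, in probability,*
$$\frac1n\sum_x\Phi(x)\to\int\Phi\,d\pi,\qquad\frac1{2n}\sum_{(x,y):\,x\sim y}\Psi(x,y)\to\int\Psi\,d\vec\pi .$$
4. *For each $\sigma>0$ there is $\eta>0$ such that, with probability tending to one, every set of at most $\eta n$ vertices touches at most $\sigma n$ edges.*

**Proof.** (1) Consider the branching process in which the children of a particle at $v$ form a Poisson process of intensity $n\mu|_{A(v)}$. By Lemma 3.1(1), any fixed number of its generations has the stated limit.

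For distinct particles $v,w$, the ratio $|v-w|/\varepsilon$ converges in law to the length of a nonempty sum of independent unit vectors, all but at most one of which are uniform. This length is almost surely neither $0$ nor $2$. Lemma 3.1(2) then gives $Q(v,A(w))\to0$ in probability.

Generate the particles one at a time. With probability tending to one, none falls in the annulus of an earlier particle other than its parent. On that event the process can be coupled to agree with breadth-first exploration of the Poisson graph. For an i.i.d. sample, the offspring counts are binomial and have the same Poisson limits.

(2) Inserting a point changes the sum by at most a constant times the squared size of a fixed-radius graph ball about that point. In the localized case, only points in a ball of radius $O(\varepsilon)$ matter.

For Poisson samples, these graph balls have bounded moments of all orders, by Galton–Watson domination. The bounds transfer to an i.i.d. sample, which is contained in a Poisson sample of intensity $2n\mu$ on an independent event of probability at least $1/2$. Apply the Poincaré or Efron–Stein inequality.

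Part (3) follows from (1) and (2).

(4) Use (3) to choose $k$ so that at most $\sigma n/2$ edges touch vertices of degree greater than $k$. Take $\eta=\sigma/(2k)$. ∎

### 3.3 The conductivity of the tree

Set $\gamma(x):=2\beta(\kappa\rho(x))/(\kappa\rho(x))$. For $f\in C^\infty(\mathcal M)$ and a marked graph with location $x$, put $g(e):=\nabla f(x)\cdot\xi(e)$.

**Proposition 3.3.** *There is an antisymmetric $j\in L^2(\vec\pi)$, depending linearly on $f$, with the following properties.*

1. *Almost surely $\sum_{v\sim o}j(o,v)=0$. On finite trees, $j=0$.*
2. *The conditional mean of $j$ given the location and the root mark is $\gamma g$. Moreover, $\int j^2d\vec\pi=D(f)$.*
3. *For each $\delta>0$ there is a local vertex function $\phi$ with $\|g+\mathsf d\phi-j\|_{L^2(\vec\pi)}\le\delta$.*

**Proof.** Fix the location and the unmarked tree. Let $\ell^2(E)$ be the space of square-summable antisymmetric edge functions, and let $\chi_e$ be the unit vector of the oriented edge $e$. Let $\mathsf d:\ell^2(V)\to\ell^2(E)$ be the closure of the gradient on finitely supported functions. Denote by $P$ the orthogonal projection onto the closure of its range, and put $G_\tau:=(\tau+\mathsf d^*\mathsf d)^{-1}$.

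By polar decomposition and the spectral theorem, the operators $\mathsf dG_\tau\mathsf d^*$ extend to contractions that converge strongly to $P$ as $\tau\downarrow0$.

Given the tree, the variables $g(e)$ on distinct edges are independent and centered, with variance $|\nabla f(x)|^2/m$. Thus $I(\psi):=\sum_e\psi(e)g(e)$ converges in mean square for $\psi\in\ell^2(E)$, and its variance is $\|\psi\|^2|\nabla f(x)|^2/m$. Define
$$j(e):=I\big((1-P)\chi_e\big).$$

(1) The vector $\sum_{v\sim o}\chi_{(o,v)}=-\mathsf d\mathbf 1_o$ is annihilated by $1-P$. On a finite tree every edge function is a gradient, so $P=1$.

(2) Put $p:=\langle P\chi_e,\chi_e\rangle$ for $e=(o,o')$. Given the tree and the root mark, $j(e)$ has mean $(1-p)g(e)$. Given only the tree, it has second moment $(1-p)|\nabla f(x)|^2/m$. It remains to show that $\vec{\mathbb E}_x(1-p)=\gamma(x)$.

Write $t=\kappa\rho(x)$, and let $\mathcal S$ be the event that the tree is infinite. We have the bounded convergence
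$$p=\lim_{\tau\downarrow0}\big(G_\tau(o,o)+G_\tau(o',o')-2G_\tau(o,o')\big).$$
Reversal invariance, (3.1) and the resolvent equation give
$$t\,\vec{\mathbb E}_x[p;\mathcal S]=2\lim_{\tau\downarrow0}\mathbb E_x\Big[\sum_{v\sim o}\big(G_\tau(o,o)-G_\tau(o,v)\big);\mathcal S\Big]=2\lim_{\tau\downarrow0}\mathbb E_x\big[1-\tau G_\tau(o,o);\mathcal S\big].$$
On an infinite tree $\mathsf d$ has trivial kernel, so $\tau G_\tau(o,o)\downarrow0$. The last limit is therefore $2\zeta(t)$. Since $\vec{\mathbb P}_x(\mathcal S)=\zeta(2-\zeta)$ and $p=1$ off $\mathcal S$,
$$\vec{\mathbb E}_x(1-p)=\zeta(2-\zeta)-\frac{2\zeta}t=\frac{2\beta(t)}t .$$

(3) We use resolvent approximation in the manner of Kipnis and Varadhan (1986). For $\phi_\tau(v):=-I(\mathsf dG_\tau\mathbf 1_v)$,
$$g(e)+\mathsf d\phi_\tau(e)=I\big((1-\mathsf dG_\tau\mathsf d^*)\chi_e\big)\longrightarrow j(e)\quad\text{in }L^2(\vec\pi).$$
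The gradients of the truncations of $\phi_\tau$ converge to $\mathsf d\phi_\tau$ in $L^2(\vec\pi)$, by dominated convergence. Each truncation is a limit in $\pi$-probability of uniformly bounded local functions. By (3.1), both endpoint marginals of $\vec\pi$ are absolutely continuous with respect to $\pi$. Hence the gradients of these local functions converge in $L^2(\vec\pi)$ as well. ∎

## 4. The largest component

Local convergence does not exclude low-energy vectors that oscillate below scale $\varepsilon$ or concentrate on few vertices. This section provides the estimates that do.

Let $\mathcal Z$ be a maximal $\varepsilon/20$-separated subset of $\mathcal M$, so that $|\mathcal Z|\asymp\varepsilon^{-m}$. Put $B_z:=B(z,\varepsilon/10)$ and $B_z^+:=B(z,\varepsilon/2)$. We call $z,z'\in\mathcal Z$ *adjacent* if $|z-z'|\le\varepsilon/5$. In that case $B_{z'}\subset B_z^+$.

A set $S$ is *$a$-sparse* if $|S\cap B_z|\le aN$ for all $z$. Let $\partial S$ be the set of vertices of $S$ that have a neighbor outside $S$. Let $W_K$ be the set of vertices in components of size at least $K$.

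**Proposition 4.1.** *There are $c_0,a_0,C_0>0$ such that, for every sufficiently small $\eta>0$, there are $K,L,a>0$ for which the following hold with probability $1-O(n^{-1/2})$.*

1. *For every $z$, we have $c_0N\le|\mathcal C\cap B_z|\le|X\cap B_z^+|\le C_0N$ and $|(W_K\setminus\mathcal C)\cap B_z^+|\le\eta N$.*
2. *For every $z$, any two subsets of $\mathcal C\cap B_z^+$ of size at least $\eta N$ are joined by a path of length at most $L$ avoiding any prescribed set of at most $aN$ vertices.*
3. *Every $a_0$-sparse $S\subset\mathcal C$ satisfies $|\partial S|\ge|S|/(C_0\log n)$. Every component other than $\mathcal C$ has fewer than $C_0\log n$ vertices.*

In the rest of this section, $X$ is Poisson with intensity $n\mu$. We prove the proposition with failure probability $O(1/n)$. Conditioning on $|X|=n$ then costs a factor $O(\sqrt n)$.

### 4.1 Linking large sets

**Lemma 4.2.** *Given $R,\ell,\eta$, there is $a>0$ such that the following holds with probability at least $1-e^{-cN}$. In the graph on $X\cap B(z,R\varepsilon)$, every set of at most $aN$ vertices has at most $\eta N$ vertices within graph distance $\ell$.*

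**Proof.** By iteration it suffices to treat $\ell=1$. By the Mecke formula and the Poisson tail bound, the expected number of sets of size at most $aN$ with more than $\eta N/2$ outside neighbors is at most
$$\sum_{k\le aN}\frac{(CN)^k}{k!}\Big(\frac{Ca}\eta\Big)^{\eta N/2}\le\Big(\frac{eC}a\Big)^{aN}\Big(\frac{Ca}\eta\Big)^{\eta N/2}.$$
This is at most $e^{-cN}$ for small $a\le\eta/2$. ∎

**Lemma 4.3.** *There is $c_1>0$ such that, for each $\eta>0$, there are $K,L,a$ for which the following hold at each $z$ with probability at least $1-e^{-cN}$.*

1. *$|W_K\cap B_z|\ge c_1N$.*
2. *If $S_1,S_2\subset W_K\cap B_z^+$ have size at least $\eta N$ and $|Y|\le aN$, then a path of length at most $L$ joins $S_1$ to $S_2$ and avoids $Y$.*

**Proof.** We first obtain probability $2/3$, using the sprinkling method of Ajtai, Komlós and Szemerédi (1982). We then amplify the probability.

Assertion (1), even with $2c_1$ in place of $c_1$, holds with probability tending to one by Lemma 3.2(1,2). The constant is independent of $K$ because $\mathbb P_x(|\mathsf T|\ge K)\ge\zeta(\kappa\min\rho)$.

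*Step 1: large sets have overlapping annuli.* We claim that for some $p=p(\eta)>0$, with probability at least $9/10$,
$$\mu\big(A(V_1)\cap A(V_2)\big)\ge p\varepsilon^m\quad\text{for all }V_1,V_2\subset X\cap B_z^+\text{ with }|V_i|\ge\eta N/2.\tag{4.1}$$
Put $d_V(y):=|V\cap A(y)|$. By Markov's inequality, we can choose $C$ and $\tau$ so that both of the following hold with probability at least $9/10$:

- $\int d_{X\cap B_z^+}^4\,d\mu\le C\varepsilon^m$;
- at most $\eta^2N^2/8$ ordered pairs in $X\cap B_z^+$ are closer than $\tau\varepsilon$.

Lemma 3.1(2) then gives
$$\int d_{V_1}d_{V_2}\,d\mu=\sum_{x\in V_1,\,x'\in V_2}\mu\big(A(x)\cap A(x')\big)\ge c\varepsilon^m .$$
The Cauchy–Schwarz inequality yields (4.1).

*Step 2: seeds.* Split $X$ into independent Poisson processes $X'$ and $X''$ of intensities $(1-\delta)n\mu$ and $\delta n\mu$. Declare each point of $X'$ a *seed* independently with probability $\ell^{-m-1}$. A point of $X'$ is *anchored* if a seed lies within graph distance $\ell$ of it in $X'$. Assign one such seed to each anchored point, by a rule that does not use $X''$.

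Apply the same construction to the tree with offspring mean $t$. As $K\to\infty$, the probability that $|\mathsf T|\ge K$ tends to $\zeta(t)$. As $\ell\to\infty$, the probability that the root is anchored and has an infinite thinned component tends to $(1-\delta)\zeta((1-\delta)t)$, because surviving supercritical trees grow exponentially. Both probabilities are monotone in $t$ and have continuous limits, so the convergence is uniform on the range of $\kappa\rho$.

Choose $K$ large and $\delta$ small. For all sufficiently large $\ell$, Lemma 3.2(1) and Markov's inequality show that, with probability at least $9/10$, at most $\eta N/2$ points of $W_K\cap B_z^+$ are not anchored. With probability tending to one, $B(z,(\ell+1)\varepsilon)$ contains at most $CN/\ell$ seeds, where $C$ is independent of $\ell$.

*Step 3: sprinkling.* For a set $\Sigma$ of these seeds, let $V(\Sigma)$ be the set of points in $B_z^+$ assigned to them. Condition on $X'$ and the seeds. Suppose that the bound on the number of seeds holds and that (4.1) holds for subsets of $X'$.

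If $|V(\Sigma_1)|,|V(\Sigma_2)|\ge\eta N/2$, then at least $\delta pN/2$ points of $X''$ have a neighbor in each of these two sets, except with probability $e^{-\delta pN/8}$. There are at most $4^{CN/\ell}$ pairs $(\Sigma_1,\Sigma_2)$. For large $\ell$, the conclusion therefore holds for all pairs with probability tending to one.

Given $S_1,S_2,Y$, let $\Sigma_i$ consist of the seeds of the anchored points of $S_i$. Then $|V(\Sigma_i)|\ge\eta N/2$. If $a$ is small, Lemma 4.2 provides a common neighbor $y\in X''$ of $V(\Sigma_1)$ and $V(\Sigma_2)$ at graph distance more than $2\ell+1$ from $Y$. Each $S_i$ is within distance $2\ell+1$ of $y$. This proves (2) with $L=4\ell+2$. Together, (1) and (2) hold with probability at least $2/3$.

*Step 4: amplification.* Apply the preceding steps with $\eta/2$. All events involved depend only on the configuration in $B(z,R\varepsilon)$, for a fixed $R$. Let $\mathcal A$ be the set of such configurations for which:

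- (1) holds with $2c_1$, and (2) holds with parameters $(\eta/2,K,L,2a)$;
- every set of at most $aN$ vertices has at most $\min(\eta/2,c_1)N$ vertices within graph distance $K$.

For small $a$ we have $\mathbb P(\mathcal A)\ge1/2$.

Represent the configuration by the first $n'$ terms of an i.i.d. sequence, where $n'$ is Poisson with mean of order $N$. There is a deterministic $k=\mathbb En'+O(\sqrt N)$ with $\mathbb P(\mathcal A\mid n'=k)\ge1/4$. For a product measure on $k$ coordinates, the Hamming distance satisfies
$$\mathbb P(\mathcal A)\,\mathbb P\big(d_H(\cdot,\mathcal A)\ge s\big)\le e^{-s^2/(4k)}$$
(Boucheron, Lugosi and Massart, 2013). Take $s=aN/3$ and use the Poisson tail bound for $|n'-k|$. With probability at least $1-e^{-cN}$, some $\widetilde X\in\mathcal A$ satisfies $|X\triangle\widetilde X|\le aN$ in the ball. By Lemma 4.2, we may assume that $X$ also has the second property defining $\mathcal A$.

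A vertex of $W_K(X)$ at graph distance more than $K$ from $X\setminus\widetilde X$ belongs to $W_K(\widetilde X)$. The same holds with the two configurations exchanged. This gives (1) for $X$. It also gives $|S_i\cap W_K(\widetilde X)|\ge\eta N/2$. Applying (2) in $\widetilde X$, with forbidden set $Y\cup(\widetilde X\setminus X)$, produces the required path in $X$. ∎

### 4.2 Sparse components are small

Fix $\delta_0,\theta>0$ so small that
$$t_*:=(1-\delta_0)(1-2\theta)\kappa\min\rho\qquad\text{satisfies}\qquad(1-4\theta)t_*>1 .$$
Let $X'$ be Poisson with intensity $(1-\delta)n\mu$, where $0\le\delta\le\delta_0$. We explore the component of an added point $y_1$, revealing positions as late as possible.

At step $i$, put
$$U_i:=A(\{y_1,\dots,y_{i-1}\}),\qquad F_i:=A(y_i)\setminus U_i .$$
Reveal the *number* of points of $X'$ in $F_i$, and append that many tokens labelled $i$ to a queue. Stop if the queue is empty. Otherwise remove its first token, with label $r$ say, and reveal the corresponding position $y_{i+1}$. Given the past, this position has law $\mu(\cdot\mid F_r)$.

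Step $i$ produces a Poisson number of tokens with mean $(1-\delta)n\mu(F_i)$. Call the step *poor* if this mean is below $\theta$, and *good* if $Q(y_i,U_i)\le\theta$. A good step has mean at least $t_*$. The first step is good.

**Lemma 4.4.** *There are $a_0,c_2>0$, independent of $\delta$, with the following properties.*

1. *Suppose that the positions revealed so far form an $a_0$-sparse set, and that the next token comes from a step that was not poor. Then the next step is good with conditional probability at least $1-\theta$.*
2. *Condition on the first $i\ge1$ steps, and suppose that all were good. The probability that the component is $a_0$-sparse and has exactly $i+k$ vertices is at most $3e^{-c_2k}$.*

**Proof.** (1) Let $r$ be the label of the token, and let $U$ be the union of the annuli explored so far. Since step $r$ was not poor, $\mu(\cdot\mid F_r)\le C\theta^{-1}Q(y_r,\cdot)$. By Markov's inequality, the next step fails to be good with probability at most $C\theta^{-2}Q^2(y_r,U)$. Sparsity gives $\mu(U\cap B(y_r,2\varepsilon))\le Ca_0\varepsilon^m$. Apply Lemma 3.1(3).

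(2) Consider the next $k$ steps. By stochastic domination and Chernoff bounds, each of the following fails with probability at most $e^{-c_2k}$.

- Poor steps produce at most $2\theta k$ tokens. Their output is dominated by a Poisson$(\theta k)$ variable.
- At most $2\theta k$ steps satisfy the hypotheses of (1) and fail to be good.
- The first $\lceil(1-4\theta)k\rceil$ good steps, if that many occur, produce more than $k$ tokens.

If the component is sparse and has $i+k$ vertices, the first two statements imply that at least $(1-4\theta)k$ of these steps are good. The third then contradicts termination after $i+k$ steps. ∎

### 4.3 Proof of Proposition 4.1

Since $N/\log n\to\infty$, Lemma 4.3 and the bound $|X\cap B_z^+|\le C_0N$ hold simultaneously for all $z$ with probability $1-O(1/n)$. Put $c_0=c_1/2$, decrease $a_0$ so that $a_0<c_0$, and take $\eta\le a_0/2$.

The set $W_K\cap B_z^+$ has at least $4\eta N$ points. It cannot be split into two parts of size at least $\eta N$ with no path between them. Hence one component $\mathcal C_z$ contains all but fewer than $\eta N$ of its points.

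If $z'$ is adjacent to $z$, then $|\mathcal C_z\cap B_{z'}|\ge(c_1-\eta)N>\eta N$, so $\mathcal C_z=\mathcal C_{z'}$. Since $\mathcal M$ is connected, all the $\mathcal C_z$ coincide. This component satisfies (1) and (2), and all other components are $a_0$-sparse.

For (3) we use a thinning argument of the type introduced by Aizenman et al. (1983). Suppose that $X$ contains a connected $a_0$-sparse set of size $k$ with at most $\sigma k$ outside neighbors. Delete each vertex independently with probability $\delta$. The set becomes a component with probability at least $(1-\delta)^k\delta^{\sigma k}$. This is at least $e^{-c_2k/2}$ if $\delta$ and then $\sigma$ are small.

By Lemma 4.4(2) and the Mecke formula, the thinned graph has a sparse component of size $k$ with probability at most $Cne^{-c_2k}$. The original event therefore has probability at most $Cne^{-c_2k/2}$.

We next pass from outside neighbors to $\partial S$. By Cayley's formula, the expected number of connected $k$-sets is at most $nC^k$. The expected number of these in which some subset of size at most $\sigma'k$ has at least $\sigma k$ neighbors outside the $k$-set is at most
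$$nC^k2^k(C\sigma'/\sigma)^{\sigma k}\le ne^{-k},$$
provided $\sigma'$ is small. Sum both bounds over $k\ge C_0\log n$. With probability $1-O(1/n)$, every connected sparse set of at least that size has $|\partial S|\ge\sigma'|S|$.

In particular, every other component has fewer than $C_0\log n$ vertices, so the component found above is $\mathcal C$. Every nonempty sparse subset of $\mathcal C$ is proper, and so has nonempty boundary. Since $|\partial S|$ is additive over the connected components of $S$, assertion (3) follows. ∎

## References

- M. Aizenman, J. Chayes, L. Chayes, J. Fröhlich and L. Russo (1983). On a sharp transition from area law to perimeter law in a system of random surfaces. *Comm. Math. Phys.* 92.
- M. Ajtai, J. Komlós and E. Szemerédi (1982). Largest random component of a $k$-cube. *Combinatorica* 2.
- D. Aldous and R. Lyons (2007). Processes on unimodular random networks. *Electron. J. Probab.* 12.
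- S. Armstrong and R. Venkatraman (2023). Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv:2312.08149.
- P. Balister, B. Bollobás and M. Walters (2004). Continuum percolation with steps in an annulus. *Ann. Appl. Probab.* 14.
- I. Benjamini, G. Kozma and N. Wormald (2014). The mixing time of the giant component of a random graph. *Random Structures Algorithms* 45.
- B. Bollobás, S. Janson and O. Riordan (2007). Spread-out percolation in $\mathbb R^d$. *Random Structures Algorithms* 31.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- L. Bungert and D. Slepčev (2025). Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458.
- D. Burago, S. Ivanov and Y. Kurylev (2014). A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory* 4.
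- J. Calder and N. García Trillos (2022). Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. *Appl. Comput. Harmon. Anal.* 60.
- H. Chen and C. Li (2026). Minimax rates and improved spectral convergence for multi-manifold clustering. arXiv:2610.15892.
- P. J. Flory (1976). Statistical thermodynamics of random networks. *Proc. R. Soc. Lond. A* 351.
- N. Fountoulakis and B. Reed (2008). The evolution of the mixing rate of a simple random walk on the giant component of a random graph. *Random Structures Algorithms* 33.
- M. Franceschetti, L. Booth, M. Cook, R. Meester and J. Bruck (2005). Continuum percolation with unreliable and spread-out connections. *J. Stat. Phys.* 118.
- N. García Trillos, M. Gerlach, M. Hein and D. Slepčev (2020). Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20.
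- N. García Trillos, P. He and C. Li (2021). Large sample spectral analysis of graph-based multi-manifold clustering. arXiv:2107.13610.
- C. Kipnis and S. R. S. Varadhan (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104.
- G. Last and M. Penrose (2018). *Lectures on the Poisson Process*. Cambridge University Press.
- R. Lyons, R. Pemantle and Y. Peres (1995). Ergodic theory on Galton–Watson trees: speed of random walk and dimension of harmonic measure. *Ergodic Theory Dynam. Systems* 15.
- M. Penrose (1993). On the spread-out limit for bond and continuum percolation. *Ann. Appl. Probab.* 3.
- J. P. Straley (1977). Random resistor tree in an applied field. *J. Phys. C* 10.

## Appendix A. Proofs of main results

We return to the i.i.d. sample. For Theorems 2.1 and 2.2, it suffices to show that every subsequence has a further subsequence along which the conclusions hold almost surely.

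Fix a countable $H^1$-dense set $\mathcal F\subset C^\infty(\mathcal M)$. We use only rational parameters, and one function $\phi$ from Proposition 3.3 for each $f\in\mathcal F$ and each $\delta$. The argument then involves countably many limits in probability, none of which depends on the vectors $u_n$ below. By diagonal extraction, we may assume that these limits hold almost surely and that each instance of Proposition 4.1 and Lemma 3.2(4) holds eventually. Sections A.1–A.3 concern such a realization.

The indicator of $W_K$ is local. Moreover $\mathcal C\subset W_K$, and $|W_K\setminus\mathcal C|\le C\eta n$ once $K$ is large. Lemma 3.2(3) therefore gives
$$\frac1n\sum_{x\in\mathcal C}\delta_x\rightharpoonup\nu .\tag{A.1}$$

### A.1 The interpolation map

Choose a smooth partition of unity $(\psi_z)_{z\in\mathcal Z}$ with $\psi_z$ supported in $B_z$ and $|\nabla\psi_z|\le C/\varepsilon$. For $u:\mathcal C\to\mathbb R$, let $u_z$ be a median of $u$ on $\mathcal C\cap B_z$. Define
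$$\bar u:=\sum_zu_z\psi_z,\qquad\omega_z:=\max_{|z'-z|\le2\varepsilon}|u_{z'}-u_z| .$$
For $x\in B_z$ and $|y-x|\le\varepsilon$,
$$|\bar u(y)-u_z|\le\omega_z,\qquad|\nabla\bar u(x)|\le C\omega_z/\varepsilon.\tag{A.2}$$

**Proposition A.1.** *Fix a small $\eta>0$. For all large $n$, every $u:\mathcal C\to\mathbb R$ and every $M>0$:*

1. $\displaystyle\int|\nabla\bar u|^2d\mathrm{vol}\le C\varepsilon^{m-2}\sum_z\omega_z^2\le Cb_n(u)$;
2. $\displaystyle\frac1n\#\{x\in\mathcal C:|u-\bar u|>M\varepsilon\}\le C\eta+C_\eta M^{-2}b_n(u)$;
3. $\|u-\bar u\|_n^2\le C(\varepsilon\log n)^2\,b_n(u)$.

**Proof.** Take $L,a$ from Proposition 4.1. Let $\mathsf E_z$ be the sum of $(\mathsf du)^2$ over the edges of $\mathcal C$ in $B(z,(L+1)\varepsilon)$, and put $t_z^2:=2L^2\mathsf E_z/(aN)$. These balls have bounded overlap, so
$$\varepsilon^{m-2}\sum_zt_z^2\le C_\eta b_n(u).\tag{A.3}$$

Let $Y$ consist of the endpoints of those edges in the ball with $|\mathsf du|>t_z/L$. Then $|Y|\le aN$. Along a path of length at most $L$ that starts in $B_z^+$ and avoids $Y$, the value of $u$ changes by at most $t_z$. Each of $\{u\le u_z\}$ and $\{u\ge u_z\}$ has at least $\eta N$ points in $B_z$. Proposition 4.1(2) thus implies
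$$\#\big(B_z^+\cap\{u>u_z+t_z\}\big)<\eta N,\qquad\#\big(B_z^+\cap\{u<u_z-t_z\}\big)<\eta N.\tag{A.4}$$

(1) By (A.4), $|u_{z'}-u_z|\le t_z$ whenever $z'$ is adjacent to $z$. Net points within distance $2\varepsilon$ are joined by chains of boundedly many adjacent points. Use (A.2) and (A.3) with a fixed $\eta$.

(2) A ball $B_z$ with $t_z+\omega_z\le M\varepsilon$ contains at most $2\eta N$ of the points being counted. There are at most $C_\eta\varepsilon^{-m}M^{-2}b_n(u)$ other balls, and each contains at most $C_0N$ points.

(3) Fix $\eta\le a_0/2$ and set
$$r(x):=\max\{t_z+\omega_z:x\in B_z\},\qquad w:=\big(|u-\bar u|-r\big)_+ .$$
By (A.4), the support of $w$ is $a_0$-sparse. Let $w^*(x):=\max_{y\sim x}|\mathsf dw(x,y)|$. Proposition 4.1(3) and the coarea argument of Cheeger's inequality give
$$\frac{\sum_xw(x)^2}{C_0\log n}\le\int_0^\infty|\partial\{w^2>s\}|\,ds=\sum_x\max_{y\sim x}\big(w(x)^2-w(y)^2\big)_+\le2\sum_xw(x)w^*(x).$$
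Hence $\|w\|_n\le C\log n\,\|w^*\|_n$. For $x\in B_z$,
$$w^*(x)\le\max_{y\sim x}|\mathsf du(x,y)|+2\omega_z+\max_{|z'-z|\le2\varepsilon}(t_{z'}+\omega_{z'}).$$
By (A.3) and part (1), $\|w^*\|_n^2+\|r\|_n^2\le C\varepsilon^2b_n(u)$. Since $|u-\bar u|\le w+r$, the result follows. ∎

**Corollary A.2.** *Suppose that $\varepsilon\log n\to0$ and that $\|u_n\|_n^2+b_n(u_n)$ is bounded. Then $\bar u_n$ is bounded in $H^1$. If $\bar u_n\rightharpoonup u$ in $H^1$, then*
$$\limsup_n\|u_n-f\|_n\le C\|u-f\|_{L^2}\qquad\text{for all }f\in C^1(\mathcal M).\tag{A.5}$$
*Inner products of two such sequences converge to the $L^2(\nu)$ inner product of their limits.*

**Proof.** On $B_z$, the function $\bar u_n-f$ oscillates by at most $2\omega_z+C\varepsilon\|f\|_{C^1}$. Both $|\mathcal C\cap B_z|/n$ and $\mathrm{vol}(B_z)$ are comparable to $\varepsilon^m$. Hence $\|\bar u_n-f\|_n$ and $\|\bar u_n-f\|_{L^2}$ are comparable up to an additive $O(\varepsilon)$.

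Proposition A.1 and Rellich's theorem now give the $H^1$ bound and (A.5). For inner products, approximate both limits by $C^1$ functions and use (A.1). ∎

### A.2 The lower bound for Dirichlet energies

Let $E$ be the set of all edges, and $E_{\mathcal C}$ the set of edges of $\mathcal C$. For $F\subset E$, write $\langle p,q\rangle_F:=\frac1n\sum_{e\in F}p(e)q(e)$, with norm $\|\cdot\|_F$.

Given $f\in\mathcal F$ and $\delta>0$, take $\phi$ from Proposition 3.3 and evaluate it on the annular graph. Set
$$j_n:=\varepsilon^{-1}\mathsf d(f+\varepsilon\phi),\qquad j':=g+\mathsf d\phi.\tag{A.6}$$
The field $j_n$ is antisymmetric and uniformly bounded. It differs from the local function $j'$ by a uniform $o(1)$, so Lemma 3.2 applies to it.

**Proposition A.3.** *If $b_n(u_n)$ is bounded and $\bar u_n\rightharpoonup u$ in $H^1$, then $\liminf_nb_n(u_n)\ge D(u)$.*

**Proof.** We follow Tartar's method of oscillating test functions. Fix $f\in\mathcal F$ and $\sigma\in(0,1)$. We will choose $\delta\le\sigma$ so that
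$$\limsup_n\big|\langle j_n,\varepsilon^{-1}\mathsf du_n\rangle_{E_{\mathcal C}}-D(u,f)\big|\le C\sigma.\tag{A.7}$$
In this proof $C$ is independent of $\sigma,\delta,\phi$, although the $o(1)$ and $O(\cdot)$ terms may depend on them.

This suffices. Indeed,
$$b_n(u_n)\ge2\langle j_n,\varepsilon^{-1}\mathsf du_n\rangle_{E_{\mathcal C}}-\|j_n\|_E^2,\qquad\lim_n\|j_n\|_E\le\sqrt{D(f)}+\delta .$$
Letting $\sigma\to0$ gives $\liminf b_n(u_n)\ge2D(u,f)-D(f)$, and we then let $f\to u$ in $H^1$.

Below, $u_z$ and $\omega_z$ refer to $u_n$.

*Step 1: an estimate on arbitrary edge sets.* We claim that, uniformly in $F\subset E$,
$$\big\langle|j_n|,\varepsilon^{-1}|\mathsf d\bar u_n|\big\rangle_F\le C\|j_n\|_F+o(1).\tag{A.8}$$
Let $e_z$ be the number of edges touching $B_z$, and let $F_z$ be the set of those in $F$. By (A.2), Proposition A.1(1) and Cauchy–Schwarz, the left side is at most
$$C\Big(\frac1{nN}\sum_ze_z\sum_{e\in F_z}j_n(e)^2\Big)^{1/2}.$$
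We have $\mathbb Ee_z\le C_1N$ and $\operatorname{Var}e_z\le CN$. The terms with $e_z\le2C_1N$ contribute at most $C\|j_n\|_F^2$ inside the square root. The others contribute at most
$$\|j_n\|_\infty^2\,\frac1{nN}\sum_ze_z^2\,\mathbf 1_{\{e_z>2C_1N\}}.$$
This has expectation $O(1/N)$, because $\mathbb E[e_z^2;\,e_z>2C_1N]\le4\operatorname{Var}e_z$. This proves (A.8).

*Step 2: the oscillating part of $u_n$.* Put $v:=(u_n-\bar u_n)/\varepsilon$ on $\mathcal C$ and $v:=0$ elsewhere. Let $v^M$ be its truncation to $[-M,M]$. Summation by parts gives
$$|\langle j_n,\mathsf dv^M\rangle_E|\le\frac Mn\sum_x\Big|\sum_{y\sim x}j_n(x,y)\Big| .$$
Distributing each summand equally among the edges leaving $x$ turns this into an average of a bounded local edge function. By Proposition 3.3(1) and (3.1), the limit is
$$M\int\Big|\sum_{y\sim o}(j'-j)(o,y)\Big|\,d\pi\le CM\delta .$$

Let $F$ be the set of edges touching $\{|v|>M\}$. The field $\mathsf d(v-v^M)$ vanishes off $F$, and on $F$ it is bounded by $\varepsilon^{-1}(|\mathsf du_n|+|\mathsf d\bar u_n|)$. By (A.8) and the energy bound,
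$$|\langle j_n,\mathsf d(v-v^M)\rangle_E|\le C\|j_n\|_F+o(1).$$
For every $R>0$,
$$\limsup_n\|j_n\|_F\le R\limsup_n\sqrt{|F|/n}+\|(|j|-R)_+\|_{L^2(\vec\pi)}+\delta .$$
Choose $R$ so that the middle term is at most $\sigma$. By Proposition A.1(2) and Lemma 3.2(4), we can next choose $M\ge1$ so that the first term is at most $\sigma$. Neither choice involves $\phi$. Finally take $\delta\le\sigma/M$. Then
$$\limsup_n|\langle j_n,\mathsf dv\rangle_{E_{\mathcal C}}|\le C\sigma .$$

*Step 3: the small components.* Since $j=0$ on finite trees, the limiting norm of $j_n$ on the components of size less than $K$ is at most $\delta$. The remaining edges outside $\mathcal C$ touch $W_K\setminus\mathcal C$. For large $K$ they are an arbitrarily small fraction of $n$, by Proposition 4.1(1) and Lemma 3.2(4). Hence $\limsup\|j_n\|_{E\setminus E_{\mathcal C}}\le\delta$.

By (A.8), we may replace $\langle j_n,\varepsilon^{-1}\mathsf d\bar u_n\rangle_{E_{\mathcal C}}$ by the pairing over all of $E$, at a cost of $C\delta+o(1)$.

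*Step 4: the interpolated part of $u_n$.* Because $\sum_z\psi_z=1$,
$$\langle j_n,\varepsilon^{-1}\mathsf d\bar u_n\rangle_E=\frac1{2n\varepsilon}\sum_{|z-z'|\le2\varepsilon}(u_{z'}-u_z)S_{zz'},\qquad S_{zz'}:=\sum_{(x,y):\,x\sim y}j_n(x,y)\psi_z(x)\psi_{z'}(y).$$
Replacing each $S_{zz'}$ by its expectation changes this by at most
$$C\Big(\frac1{nN}\sum_{|z-z'|\le2\varepsilon}(S_{zz'}-\mathbb ES_{zz'})^2\Big)^{1/2}.$$
This tends to zero, since $\operatorname{Var}S_{zz'}=O(N)$ by Lemma 3.2(2).

After the replacement, the pairing equals $\int\hat\jmath_n\,\varepsilon^{-1}\mathsf d\bar u_n\,d\Lambda_n$. Here $\hat\jmath_n(x,y)$ is the mean of $j_n(x,y)$ given $x_1=x$ and $x_2=y$, and
$$d\Lambda_n:=\frac{n-1}2\,\mathbf 1_{\{y\in A(x)\}}\,d\mu(x)\,d\mu(y).$$
By (A.2) and Proposition A.1(1), $\varepsilon^{-1}\mathsf d\bar u_n$ is bounded in $L^2(\Lambda_n)$. By Lemmas 3.1(1) and 3.2(1), Proposition 3.3(2) and conditional Jensen,
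$$\limsup_n\big\|\hat\jmath_n-\sqrt{\gamma(x)\gamma(y)}\,\varepsilon^{-1}\mathsf df\big\|_{L^2(\Lambda_n)}\le\|j'-j\|_{L^2(\vec\pi)}\le\delta .$$

Put $s:=\rho\sqrt\gamma$. Using the symmetry in $x$ and $y$, the pairing is therefore within $C\delta+o(1)$ of $\int\bar u_nH_n\,d\mathrm{vol}$, where
$$H_n(x):=\frac{n-1}{\varepsilon^2}\,s(x)\int_{A(x)}s(y)\big(f(x)-f(y)\big)\,d\mathrm{vol}(y).$$
Expand the integrand in the coordinates of Lemma 3.1(1). The first-order term is odd in $\xi$ and integrates to zero. The remainder after second order is $O(\varepsilon^3)$. Thus, uniformly in $x$,
$$H_n\to-\frac\kappa{2m}\operatorname{div}(s^2\nabla f)=-\frac1m\operatorname{div}\big(\rho\,\beta(\kappa\rho)\nabla f\big).$$
It follows that $\int\bar u_nH_n\,d\mathrm{vol}\to D(u,f)$. Steps 2–4 together prove (A.7). ∎

### A.3 Proofs of Theorems 2.1 and 2.2 and Corollary 2.5

**Proof of Theorems 2.1 and 2.2.** Choose $f^1,\dots,f^k\in\mathcal F$ close in $H^1$ to the first $k$ orthonormal eigenfunctions. Put $f_n^i:=f^i+\varepsilon\phi^i$, as in (A.6). By (A.1), the Gram matrix of the $f_n^i$ converges to that of the $f^i$ in $L^2(\nu)$. By Lemma 3.2(3) and the linearity in Proposition 3.3,
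$$b_n\Big(\sum_i\alpha_if_n^i\Big)^{1/2}\le D\Big(\sum_i\alpha_if^i\Big)^{1/2}+\delta\sum_i|\alpha_i|+o(1),$$
uniformly for bounded $\alpha$. The min–max principle gives $\limsup_n\lambda_{n,k}\le\lambda_k$.

Now let $u_n^1,\dots,u_n^k$ be orthonormal eigenvectors for the first $k$ eigenvalues. By Corollary A.2, every subsequence has a further subsequence on which the $\bar u_n^i$ converge weakly in $H^1$ to functions $u^i$ that are orthonormal in $L^2(\nu)$. Proposition A.3 gives
$$D(u^i)\le\liminf_n\lambda_{n,i}\le\limsup_n\lambda_{n,i}\le\lambda_i .$$

Suppose inductively that $u^1,\dots,u^{i-1}$ are eigenfunctions for $\lambda_1,\dots,\lambda_{i-1}$. The minimum of $D$ over unit vectors orthogonal to them is $\lambda_i$, and it is attained only at eigenfunctions. Hence $u^i$ is an eigenfunction for $\lambda_i$, and $\lambda_{n,i}\to\lambda_i$.

Taking $f=u^k$ in (A.5) gives $\|u_n^k-u^k\|_n\to0$. Any unit eigenvector for $\lambda_{n,k}$ can serve as $u_n^k$, so both theorems follow. ∎

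**Proof of Corollary 2.5.** Condition on the labels. The sample sizes satisfy $n_l/n\to w_l$ almost surely, so the preceding results apply on $\mathcal M_l$ with parameter $\kappa w_l$.

Edges between manifolds add nonnegative energy. Compactness and the lower bound are therefore preserved. The test functions $f_n^i$ are uniformly bounded, so these edges increase their energies by $O(N_0/(n\varepsilon^2))=o(1)$. The proof above now applies to the direct sum. ∎

### A.4 Proof of Theorem 2.3

First let $X$ be Poisson, and put $\ell:=\lfloor c_3\log n\rfloor$ for a small constant $c_3$. Call $y_1$ a *tip* if it starts a path $y_1,\dots,y_{\ell+1}$ with $\deg y_1=1$ and $\deg y_2=\dots=\deg y_\ell=2$. We call $\{y_1,\dots,y_\ell\}$ its *pendant path*. Let $Z$ be the number of tips in components of size at least $C_0\log n$.

Run the exploration of Section 4.2 with $\delta=0$. Choose $k_0$ so that $\sum_{k\ge k_0}3e^{-c_2k}\le1/2$. Consider the event that the first $\ell+1$ steps are good, each of the first $\ell$ produces exactly one token, and step $\ell+1$ produces at least $k_0$ tokens. Since $\ell\le a_0N$, Lemma 4.4(1) shows that this event has probability at least $c^{\ell+1}$, with $c$ independent of $c_3$.

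On this event, $y_1$ is a tip. By Lemma 4.4(2), with conditional probability at least $1/2$ its component is not sparse, and so has more than $a_0N\ge C_0\log n$ vertices. For small $c_3$, the Mecke formula therefore gives $\mathbb EZ\ge n^{9/10}$.

Inserting a point $y$ changes $Z$ by at most $C(1+\deg y)\log n$. Indeed, it merges at most $\deg y$ components of size below $C_0\log n$. Any pendant path that it creates or destroys contains $y$ or a neighbor of $y$, and each vertex lies on at most two pendant paths. The Poincaré inequality gives $\operatorname{Var}Z\le Cn\log^2n$, and hence
$$\mathbb P(Z<\sqrt n)\le Cn^{-4/5}\log^2n=o(n^{-1/2}).$$

Now condition on $|X|=n$. By Proposition 4.1(3), with probability tending to one $\mathcal C$ contains at least $\sqrt n$ tips. Their pendant paths are disjoint and nonadjacent, since otherwise $\mathcal C$ would be a path with at most $2\ell$ vertices.

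For each tip, define $u(y_i)=\ell+1-i$ on its pendant path and $u=0$ elsewhere. These functions are mutually orthogonal for both $\langle\cdot,\cdot\rangle_n$ and $b_n$. Each satisfies
$$\frac{b_n(u)}{\|u\|_n^2}=\frac{\ell}{\varepsilon^2\sum_{i=1}^{\ell}i^2}\le\frac3{(\varepsilon\ell)^2}.$$
The min–max principle gives the asserted bound on $\lambda_{n,k}$.

If $\varepsilon\log n\not\to0$, then along a subsequence this bound is at most a constant independent of $k$. Since $\lambda_k\to\infty$, convergence fails for all sufficiently large $k$. ∎
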